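# The Exact Minimax Regret of Approximate Inference with Noisy Kernel Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential posterior approximation when the log-likelihood lies in a reproducing kernel Hilbert space and is observed with noise. Oliveira, Ott and Ramos (2021) bounded the cumulative Kullback-Leibler regret of this problem by $\mathcal O(\sqrt{T\gamma_T\gamma_{ST}})$, for $T$ rounds of $S$ evaluations and maximum information gain $\gamma$. We determine the minimax regret, including its leading constant. For every bounded continuous kernel and every prior it equals
$$\Psi_T+\mathcal O\big(\Psi_T^{2/3}\log^{1/3}(eST)+\log(eST)\big),\qquad \Psi_T=\sigma^2C_{ST}/S,$$
where $\sigma$ is the noise level and $C_N$ is an explicit water-filling capacity. The implied constant depends only on $\sigma$ and the norm bound. For fixed $S$, the remainder is negligible whenever the kernel has infinite rank under the prior. One algorithm attains the bound at all horizons simultaneously, with high probability. Its regret is always $o(\sqrt T)$, even where the information gain grows linearly. We evaluate the constant for squared-exponential and Matérn kernels.

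## 1 INTRODUCTION

When a likelihood must be estimated by simulation, the number of evaluations limits the accuracy of Bayesian inference. Oliveira et al. (2021) cast this as an online problem. In each round an algorithm proposes a distribution, evaluates the log-likelihood at samples from it, and pays the Kullback-Leibler (KL) divergence from its proposal to the posterior. Their main theorem bounds the cumulative cost of an optimistic algorithm, KL-UCB, by the maximum information gain of a Gaussian process (GP).

That bound is never below order $\sqrt T$, and it does not improve with the batch size. It also ignores the prior. With a squared-exponential kernel and a Gaussian prior on $\mathbb R^d$, the maximum information gain is linear and the bound is vacuous. Later work on KL-regularised bandits gives faster rates, but leaves logarithmic and constant factors undetermined.

In this paper we identify the quantity that governs the problem. It is the Shannon capacity of parallel Gaussian channels whose gains are the eigenvalues of the kernel under a candidate posterior. The worst-case log-likelihood spends part of its norm on shaping that posterior, and the rest serves as transmission power. We prove upper and lower bounds that both equal this capacity, times $\sigma^2/S$, to first order. They need no compactness, no eigenvalue decay rate and no bound on eigenfunctions. In the example above, with length-scale $l$, prior $\mathcal N(0,s^2I)$ and fixed $S$, the minimax regret is
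$$(1+o(1))\,\frac{\sigma^2(\log T)^{d+1}}{2S\,(d+1)!\,\big(2\operatorname{arsinh}\frac{l}{2s}\big)^d}.$$

## 2 RELATED WORK

GP surrogates for expensive likelihoods were developed by Gutmann and Corander (2016) and Acerbi (2018), among others. The regret formulation used here is due to Oliveira et al. (2021).

The same objective appears in KL-regularised bandits. Zhao et al. (2025) showed that the regret is quadratic in the estimation error. For a finite reward class $\mathcal R$ and inverse temperature $\beta$, they obtained $\mathcal O(\beta d_{\mathcal R}\log(|\mathcal R|T))$, where $d_{\mathcal R}$ is an eluder dimension. Wang et al. (2026) used bounded density ratios to obtain $\mathcal O(\beta e^{2\beta}\log T\log(|\mathcal R|T))$ without optimism. We use both ideas. For finitely many arms, Ji et al. (2026) gave bounds that match up to logarithmic factors. The fact that small regularised regret restricts the design is also used in arXiv:2612.14199. None of these results identifies the leading constant for a kernel class.

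Exact constants are classical when the design is given. Pinsker (1980) found the minimax risk over ellipsoids using linear shrinkage and a Gaussian prior scaled to lie just inside the ellipsoid, and we use both devices. Xu and Liang (2010) and Yano and Komaki (2016) proved analogues for Gaussian predictive densities. Mourtada (2023) characterised the cumulative redundancy of ellipsoids up to constants. The link between redundancy and capacity is also classical (Haussler, 1997). Our setting has three further difficulties. The learner chooses the design, the loss is weighted by the unknown posterior, and the loss is only locally quadratic.

## 3 PROBLEM FORMULATION

Let $p$ be a known prior probability measure on a Borel set $\Theta\subset\mathbb R^d$. For bounded measurable $g$, put
$$A(g):=\log\mathbb E_p[e^g],\qquad \mathrm dp_g:=e^{g-A(g)}\,\mathrm dp.\tag{1}$$
The target is the posterior $p_\ell$, where $\ell$ is the unknown log-likelihood. The symbol $\mathbb E_q$ integrates over $\theta\sim q$ only, while $\mathbb E$ averages over a run of the algorithm.

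**Regularity assumptions:** The kernel $k$ is continuous, with $k(\theta,\theta)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_k$, and $\|\ell\|_k\le b$ for a known $b>0$. In particular, $|\ell|\le b$.

**Likelihood estimates:** Let $\mathfrak F_t$ be generated by the algorithm's random seed and the data of the first $t$ rounds. In round $t$ the algorithm chooses an $\mathfrak F_{t-1}$-measurable distribution $q_t$. It draws $\theta_{t,1},\dots,\theta_{t,S}$ i.i.d. from $q_t$ and observes $z_{t,i}=\ell(\theta_{t,i})+\xi_{t,i}$. For a known $\sigma>0$, the noise satisfies
$$\mathbb E\big[e^{v^{\mathsf T}\xi_t}\mid\mathfrak F_{t-1},\theta_{t,1},\dots,\theta_{t,S}\big]\le e^{\sigma^2|v|^2/2},\qquad v\in\mathbb R^S.\tag{2}$$

**Regret:** As in the non-parametric setting of Oliveira et al. (2021), the proposals are unrestricted, and
$$r_t:=\mathbb D_{\mathrm{KL}}(q_t\|p_\ell),\qquad R_T:=\sum_{t=1}^Tr_t,\qquad R_T^*:=\inf_{\text{algorithms}}\ \sup_{\ell,\ \text{noise}}\mathbb ER_T.\tag{3}$$

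Throughout, $N:=ST$. The letter $K$ denotes a constant that **depends only on $b$ and $\sigma$** and may change from line to line.

## 4 BACKGROUND

This section recalls the spectral quantities used in our results.

### 4.1 KERNEL SPECTRA AND INFORMATION GAIN

Let $\phi(\theta):=k(\cdot,\theta)$. For $\|f\|_k\le b$, the operator $M_f:=\mathbb E_{p_f}[\phi\otimes\phi]$ on $\mathcal H_k$ has positive eigenvalues $\lambda_1(f)\ge\lambda_2(f)\ge\cdots$, with $\mathcal H_k$-orthonormal eigenfunctions $e_j$. These satisfy
$$\sum_j\lambda_j(f)\le1,\qquad\sum_je_j(\theta)^2\le1,\qquad\mathbb E_{p_f}[e_ie_j]=\lambda_j(f)\mathbf 1\{i=j\}.\tag{4}$$
Since $e^{-2b}\le\mathrm dp_f/\mathrm dp\le e^{2b}$, the ratio $\lambda_j(f)/\lambda_j(0)$ obeys the same bounds. We say that $k$ has *infinite rank under $p$* if $M_0$ has infinite rank.

For a fixed regulariser $\eta>0$, the maximum information gain is $\gamma_N:=\sup\frac12\log\det(I+\eta^{-1}[k(\theta_i,\theta_j)]_{i,j})$. The supremum is over $(\theta_1,\dots,\theta_N)\in\Theta^N$ (Srinivas et al., 2010).

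### 4.2 WATER-FILLING

Parallel Gaussian channels with gains $\lambda_j(f)$ and total power $P$ have capacity
$$W_f(P):=\max\Big\{\tfrac12\sum_j\log\big(1+P_j\lambda_j(f)\big):P_j\ge0,\ \sum_jP_j\le P\Big\}.\tag{5}$$
The maximiser is $P_j=(u-1/\lambda_j(f))_+$, with $u$ chosen to use all the power (Cover and Thomas, 2006). It has finite support. We define
$$C_N:=\sup_{\|f\|_k\le b}W_f\Big(\frac{N(b^2-\|f\|_k^2)}{\sigma^2}\Big),\qquad\Psi_T:=\frac{\sigma^2C_N}{S}.\tag{6}$$

## 5 APPROXIMATE INFERENCE BY WATER-FILLING

The algorithm splits $\ell$ into a coarse part, taken from a small finite set, and a residual that is small at most points. It estimates the residual by shrinkage, and it aggregates over the possible coarse parts.

For integers $T,n\ge1$, put $\varepsilon:=1/n$. Lemma 1 below provides a finite set $\mathcal F_{T,n}$ of functions of norm at most $b$, such that every admissible $\ell$ has a *centre* $f\in\mathcal F_{T,n}$ with
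$$\|f\|_k^2+\|\ell-f\|_k^2\le b^2,\qquad p(|\ell-f|>\varepsilon)\le1/N.\tag{7}$$
Each triple $(T,n,f)$ with $f\in\mathcal F_{T,n}$ contributes two experts: a *spectral expert* and a *guard*.

### 5.1 SPECTRAL EXPERTS

Write $\lambda_j:=\lambda_j(f)$, $\varphi_j:=e_j/\sqrt{\lambda_j}$ and $B:=b^2-\|f\|_k^2$. Let $\omega$ be the largest number in $(0,\varepsilon]$ for which
$$\tau_j:=\Big(\omega-\frac{\sigma^2}{N\lambda_j}\Big)_+\quad\text{satisfies}\quad\sum_j\tau_j\le B.\tag{8}$$
Then either $\omega=\varepsilon$ or $\sum_j\tau_j=B$. For $j$ in the finite set $J:=\{j:\tau_j>0\}$ and $0\le t<T$, define
$$m_{t,j}:=tS+\frac{\sigma^2}{\lambda_j\tau_j},\qquad c_{t,j}:=\sum_{t'=t}^{T-1}m_{t',j}^{-2}.\tag{9}$$

Start from $\hat a_0:=0\in\mathbb R^J$. After round $t<T$, use the importance weight $\rho_t:=\mathrm dp_f/\mathrm dq_t$ to form
$$\tilde a_{t,j}:=\frac1{m_{t,j}}\Big(m_{t-1,j}\hat a_{t-1,j}+\sum_{i=1}^S\rho_t(\theta_{t,i})\big(z_{t,i}-f(\theta_{t,i})\big)\varphi_j(\theta_{t,i})\Big).\tag{10}$$
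Let $\hat a_t$ be the projection of $\tilde a_t$ onto $\{x:\sum_Jx_j^2/\lambda_j\le b^2\}$ in the norm $(\sum_Jc_{t,j}m_{t,j}^2x_j^2)^{1/2}$. Such weighted projections are familiar from Hazan et al. (2007).

In round $t\le T$ the expert computes $\mu_t:=f+\sum_J\hat a_{t-1,j}\varphi_j$. Its prediction is $\mu_t$ clipped pointwise to $[f-\varepsilon,f+\varepsilon]\cap[-b,b]$. After round $T$ it predicts $f$.

### 5.2 AGGREGATION WITH GUARDS

A bound on squared error alone would lose a constant factor, because the KL divergence is close to quadratic only for small errors. The guards ensure that large errors are rare. A guard always predicts $f$, but it influences the aggregate only where the two differ by more than $\varepsilon$.

Index the experts by $\iota$, and denote their predictions by $y_t^\iota:\Theta\to[-b,b]$. Set $h_\iota(x):=x$ for a spectral expert and $h_\iota(x):=\operatorname{sign}(x)(|x|-\varepsilon)_+$ for a guard. The initial weights $\pi_0^\iota:=[2T(T+1)n(n+1)|\mathcal F_{T,n}|]^{-1}$ sum to one. Define $\hat\ell_t(\theta)\in[-b,b]$ by
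$$\sum_\iota\pi_{t-1}^\iota H_t^\iota(\theta)=0,\qquad H_t^\iota:=h_\iota(y_t^\iota-\hat\ell_t).\tag{11}$$
With $\kappa:=(36b^2+2\sigma^2)^{-1}$, update the weights by
$$\pi_t^\iota:=\pi_{t-1}^\iota e^{\kappa Z_t^\iota},\qquad Z_t^\iota:=\frac1S\sum_{i=1}^S\Big[H_t^\iota(\theta_{t,i})\big(z_{t,i}-\hat\ell_t(\theta_{t,i})\big)-\tfrac14H_t^\iota(\theta_{t,i})^2\Big].\tag{12}$$

The total weight stays finite because $|H_t^\iota|\le2b$. As a function of $\hat\ell_t(\theta)$, the sum in (11) is continuous and strictly decreasing, nonnegative at $-b$ and nonpositive at $b$. Hence the root exists, is unique and is measurable. This rule adapts defensive forecasting (Chernov et al., 2010) and second-order exponential weights (Wintenberger, 2017).

> **Algorithm 1: KL-WF**
>
> **for** $t=1,2,\dots$ **do**
> 1. Compute $\hat\ell_t$ from (11) and set $q_t:=p_{\hat\ell_t}$.
> 2. Draw $S$ points from $q_t$ and observe $z_{t,1},\dots,z_{t,S}$.
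> 3. Update the spectral experts as in Section 5.1 and the weights by (12).

## 6 THEORETICAL RESULTS

We first recall the result to be improved. Full proofs of all new statements are in the appendix.

**Theorem 1** (Oliveira et al. (2021, Theorem 2)). *For fixed $\delta\in(0,1)$, with probability at least $1-\delta$, KL-UCB has $R_T\in\mathcal O(\sqrt T(b\sqrt{\gamma_T}+\sqrt{\gamma_T\gamma_{ST}}))$.*

Our upper bound rests on three lemmas. The first shows that few centres are needed, whatever the kernel and the prior.

**Lemma 1.** *There are sets $\mathcal F_{T,n}$ with property (7) and $\log|\mathcal F_{T,n}|\le Kn^2\log(eNn)$.*

The second compares the error $g_t:=\ell-\hat\ell_t$ with every expert.

**Lemma 2.** *With probability at least $1-\delta$, for all experts $\iota$ and all $T\ge1$,*
$$\sum_{t=1}^T\mathbb E_{q_t}\big[2H_t^\iota g_t-(H_t^\iota)^2\big]\le\frac4\kappa\log\frac2{\pi_0^\iota\delta}.\tag{13}$$

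The third bounds the error of the spectral expert at a centre of $\ell$. For given $(T,n)$, we measure large errors by
$$\chi_t:=\mathbb E_{q_t}\big[g_t^2\mathbf 1\{|g_t|>4\varepsilon\}\big]+1/N,\qquad\Xi:=\sum_{t=1}^T\chi_t.$$

**Lemma 3.** *Fix $(T,n)$ and a centre $f$ of $\ell$. With probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathbb E_{p_f}[(\mu_t-\ell)^2]\le2(1+K\varepsilon)\Psi_T+K\Xi+K\varepsilon^{-1}\log(e/\delta).\tag{14}$$

We can now state the two main results.

**Theorem 2.** *Under the assumptions of Section 3, for any $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$R_T\le\Psi_T+K\big(\Psi_T^{2/3}L_\delta^{1/3}+L_\delta\big),\qquad L_\delta:=\log(eN/\delta).\tag{15}$$

*Proof sketch.* Lemma 2 applied to a guard shows that $\Xi$ is at most $Kn^2$ times a logarithm. The regret is therefore close to half the cumulative squared error, which Lemmas 2 and 3 bound by about $2\Psi_T$. □

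**Theorem 3.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For every $T$ and every algorithm, even one that knows $T$,*
$$\sup_{\|\ell\|_k\le b}\mathbb ER_T\ge\Psi_T-K\big(\Psi_T^{2/3}L^{1/3}+L\big),\qquad L:=\log(eN).\tag{16}$$

*Proof sketch.* We draw $\ell$ from a GP with mean $f$ and a capped water-filling covariance. An algorithm may gain information by moving its design away from $p_f$, but this costs regret. The cap makes the gain a small fraction of the cost. □

The next lemma relates the capacity to more familiar quantities.

**Lemma 4.** *For every kernel and prior as in Section 3:*

1. *$C_N\le(1+\eta^{-1})\gamma_N+\eta b^2/(2\sigma^2)$.*
2. *$C_N\le b\sqrt N/(2\sigma)$, and $C_N=o(\sqrt N)$.*
3. *If $k$ has infinite rank under $p$, then $C_N/\log N\to\infty$.*

**Corollary 1.** *For all $S$ and $T$, $|R_T^*-\Psi_T|\le K(\Psi_T^{2/3}L^{1/3}+L)$. Consequently,*
$$R_T^*=(1+o(1))\,\frac{\sigma^2}{S}\,C_{ST}\tag{17}$$
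*whenever $S\log N=o(C_N)$. This includes every fixed $S$ if $k$ has infinite rank under $p$. For every kernel, prior and fixed $S$, Algorithm 1 almost surely has $R_T=o(\sqrt T)$, and hence $\min_{t\le T}r_t=o(T^{-1/2})$.*

### 6.1 CONNECTION WITH OTHER APPROACHES

**Contrast with KL-UCB:** Theorem 2 and Lemma 4 give $R_T\in\mathcal O(\gamma_{ST}/S+\log(eST/\delta))$. This removes the factor $\sqrt T$ from Theorem 1 and divides the information gain by the batch size. The convergence corollary of Oliveira et al. assumes $\gamma_T\in\mathcal O(T^\alpha)$ with $\alpha<1/2$, whereas Corollary 1 needs no condition on $\gamma_T$.

For a Matérn-$\nu$ kernel on a cube, $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026), so Theorem 1 gives $T^{1/2+d/(2\nu+d)}$. Appendix C shows that, for the uniform prior and many others, $R_T^*$ is asymptotic to an explicit multiple of $T^{d/(2\nu+2d)}$. This exponent is the familiar one from non-parametric regression. Our contribution in this example is the exact constant.

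**Connection with KL-regularised bandits:** With reward $r$, reference policy $p$ and inverse temperature $\beta$, the regularised regret is $\beta^{-1}\sum_t\mathbb D_{\mathrm{KL}}(q_t\|p_{\beta r})$. Applying (17) with $(\beta b,\beta\sigma)$ gives the exact leading term for context-free kernel bandits of infinite rank, at every fixed $\beta$. Unlike in Wang et al. (2026), bounds on density ratios enter only the remainder.

### 6.2 LIMITATIONS

Our results concern the number of likelihood evaluations, and we make no claim of computational efficiency. Algorithm 1 uses countably many experts, exact sampling and exact spectral computations. We do not treat restricted variational families, which Theorem 1 allows. For kernels of finite rank we obtain $\mathcal O(\log N)$ regret, but not its constant.

Finally, our $K$ grows exponentially with $b$, so Theorem 1 can be the smaller bound for large $b$ and short horizons. Such growth is unavoidable in a remainder that is uniform over kernels and priors.

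**Proposition 1.** *Let $S=\sigma=1$ and $b\ge3$. There are a kernel, a prior and a horizon $T=\lfloor\lceil e^b\rceil/4\rfloor$ for which $\Psi_T\in\mathcal O(b^3)$ and $R_T^*\ge T/16$.*

## 7 CONCLUSION

We showed that a water-filling capacity gives the minimax regret of sequential posterior approximation to first order, for every bounded continuous kernel of infinite rank under the prior. It remains open whether a practical GP method attains the same constant, and what the true order of the remainder is.

# APPENDIX

Appendix A lists standard tools, Appendix B contains the proofs, and Appendix C evaluates the minimax regret for specific kernels.

## A FURTHER BACKGROUND

**Ville's inequality:** A nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$. In particular, suppose that $Y_t$ is adapted, $D_t$ is predictable, $s>0$, and $\mathbb E[e^{sY_t}\mid\mathfrak F_{t-1}]\le e^{sD_t}$. Then $\sum_tY_t\le\sum_tD_t+s^{-1}\log(1/\delta)$ with probability at least $1-\delta$.

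**Symmetrisation and contraction** (Ledoux and Talagrand, 1991): Let $X_i$ be independent bounded random vectors, let $\zeta_i$ be independent random signs, and let $F$ be convex. Then $\mathbb EF(\sum_i(X_i-\mathbb EX_i))\le\mathbb EF(2\sum_i\zeta_iX_i)$. Also, if $F:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\theta_1,\dots,\theta_m$ are i.i.d. from $p$, then
$$\mathbb E\sup_{\|u\|_k\le b}\Big(\mathbb E_p[F(u)]-\frac1m\sum_iF(u(\theta_i))\Big)\le\frac{2b}m\,\mathbb E\Big\|\sum_i\zeta_i\phi(\theta_i)\Big\|_k\le\frac{2b}{\sqrt m}.\tag{18}$$

**Inverses:** If $G$ is a positive invertible operator and $e$ is a unit vector, then $\langle e,G^{-1}e\rangle\ge1/\langle e,Ge\rangle$. For random $G$, Jensen's inequality then gives
$$\mathbb E\langle e,G^{-1}e\rangle\ge1/\mathbb E\langle e,Ge\rangle.\tag{19}$$

## B PROOFS

### B.1 AUXILIARY RESULTS

**Lemma 5.** *If $|g|,|g'|\le b$, then $e^{-4b}\le\mathrm dp_g/\mathrm dp_{g'}\le e^{4b}$ and*
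$$|\mathrm dp_g/\mathrm dp_{g'}-1|\le K\big(|g-g'|+\mathbb E_p|g-g'|\big).$$

*Proof.* The log-ratio $g-g'-A(g)+A(g')$ lies in $[-4b,4b]$, where the exponential is Lipschitz. Moreover, $|A(g)-A(g')|\le e^{2b}\mathbb E_p|g-g'|$. □

Thus $p$, $p_f$ and the proposals of Algorithm 1 are within a factor $K$ of one another. We use this freely.

**Lemma 6.** *Fix $(T,n)$ and a centre $f$ of $\ell$. For every measurable $v$ with $0\le v\le c\varepsilon$, and for either sign,*
$$\mathbb E_{p_f}[\rho_t^{\pm1}v]\le(1+K\varepsilon)\mathbb E_{p_f}[v]+Kc\chi_t.$$

*Proof.* Let $G:=(|f-\hat\ell_t|-5\varepsilon)_+$. Where $|\ell-f|\le\varepsilon$, we have $\varepsilon G\le\varepsilon(|g_t|-4\varepsilon)_+\le g_t^2\mathbf 1\{|g_t|>4\varepsilon\}$. Elsewhere $G\le2b$. By (7), $\varepsilon\mathbb E_p[G]\le K\chi_t$. Lemma 5 gives $\rho_t^{\pm1}\le1+K(\varepsilon+G+\mathbb E_p[G])$. Multiply by $v$ and integrate. □

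**Lemma 7.** *Let $\psi_1,\dots,\psi_S$ be i.i.d. finite-dimensional vectors with $S|\psi_i|^2\le D$. Suppose that, given these vectors, $\zeta\in\mathbb R^S$ satisfies $\mathbb Ee^{v^{\mathsf T}\zeta}\le e^{|v|^2/2}$ for all $v$. Then, for $0\le s\le1/(4D)$,*
$$\mathbb E\exp\Big(s\Big|\sum_i\zeta_i\psi_i\Big|^2\Big)\le\exp\big(s(1+3sD)\,S\,\mathbb E|\psi_1|^2\big).$$

*Proof.* We linearise as in Hsu et al. (2012), writing $e^{s|y|^2}=\mathbb Ee^{\sqrt{2s}\,G^{\mathsf T}y}$ for a standard Gaussian vector $G$. Put $x:=s\sum_i|\psi_i|^2\le sD\le1/4$. Integrating over $\zeta$ and then over $G$ bounds the conditional expectation by
$$\det\Big(I-2s\sum_i\psi_i\psi_i^{\mathsf T}\Big)^{-1/2}\le(1-2x)^{-1/2}\le1+x+3x^2\le1+(1+3sD)x.$$
Take expectations and use $1+y\le e^y$. □

### B.2 PROOF OF LEMMA 1

The proof refines the construction of covers from mistake bounds (Zhang, 2002; Ben-David et al., 2009) so that the norm budget splits exactly.

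Apply (18) with $F(x)=(|x|-\varepsilon/4)_+$ and $m=\lceil(8bN/\varepsilon)^2\rceil$. For some sample $Z$, the supremum in (18) is at most $\varepsilon/(4N)$. By Markov's inequality,
$$\|u\|_k\le b\ \text{ and }\ \max_Z|u|\le\varepsilon/4\quad\Longrightarrow\quad p(|u|>\varepsilon/2)\le1/N.\tag{20}$$

Let $D:=\lceil16b^2/\varepsilon^2\rceil$. Fix an orthonormal basis for each subspace spanned by at most $D$ of the vectors $\phi(z)$, $z\in Z$. Let $\mathcal F_{T,n}$ consist of the elements of these subspaces that have norm at most $b$ and whose coordinates are multiples of $\varepsilon/(2\sqrt D)$. Then $|\mathcal F_{T,n}|\le(m+1)^D(1+4b\sqrt D/\varepsilon)^D$, which gives the size bound.

Given $\ell$, start from $V=\{0\}$ and write $P_V$ for the orthogonal projection onto $V$. While some $z\in Z$ has $|(\ell-P_V\ell)(z)|>\varepsilon/4$, add $\phi(z)$ to $V$. We have $(\ell-P_V\ell)(z)=\langle\ell,(I-P_V)\phi(z)\rangle_k$ and $\|\phi(z)\|_k\le1$. So each step increases $\|P_V\ell\|_k^2$ by more than $\varepsilon^2/16$, and the process stops within $D$ steps. At that point (20) applies to $u=\ell-P_V\ell$.

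Obtain $f$ by rounding the coordinates of $P_V\ell$ towards zero. Then $\|f-P_V\ell\|_k\le\varepsilon/2$, which gives the second part of (7). Rounding towards zero also gives $\langle f,\ell-f\rangle_k\ge0$. Hence $\|f\|_k^2+\|\ell-f\|_k^2\le\|\ell\|_k^2\le b^2$. □

### B.3 PROOF OF LEMMA 2

We drop the indices $t$ and $\iota$, and write $\langle\cdot\rangle$ for the average over the batch. Note that $|H|,|g|\le2b$ and $\kappa(9b^2+\sigma^2/2)=1/4$.

Put $x:=\kappa\langle Hg\rangle$. Then $|x|\le1/9$ and $x^2\le4b^2\kappa^2\langle H^2\rangle$. Given the past and the batch points, (2) bounds the expectation of $e^{\kappa Z}$ by
$$\exp\big(x-9b^2\kappa^2\langle H^2\rangle\big)\le e^{x-x^2}\le1+x.$$
By (11), the $\pi_{t-1}$-weighted sum of $x$ over the experts is zero. Hence $\sum_\iota\pi_t^\iota$ is a nonnegative supermartingale.

Next, put $c:=1/4+\kappa\sigma^2/2\le1/2$ and $x':=\kappa H(g-cH)$. Then $|x'|\le3b\kappa|H|\le1$. By (2), Jensen's inequality and $e^{-x'}\le1-x'+x'^2$,
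$$\mathbb E[e^{-\kappa Z}\mid\mathfrak F_{t-1}]\le\mathbb E[e^{-\langle x'\rangle}\mid\mathfrak F_{t-1}]\le\mathbb E_{q_t}[e^{-x'}]\le\exp\big(-\kappa\mathbb E_{q_t}[Hg-H^2/2]\big).$$
Hence $\sum_\iota\pi_0^\iota\exp\big(\kappa\sum_{t\le T}(\mathbb E_{q_t}[H_t^\iota g_t-(H_t^\iota)^2/2]-Z_t^\iota)\big)$ is also a nonnegative supermartingale.

With probability at least $1-\delta$, neither process ever exceeds $2/\delta$. Keep only the term $\iota$ in each, multiply the two bounds and take logarithms. This gives (13). □

### B.4 PROOF OF LEMMA 3

Let $w:=\ell-f$ and $a_j:=\mathbb E_{p_f}[w\varphi_j]=\sqrt{\lambda_j}\langle w,e_j\rangle_k$. Then $\sum_ja_j^2=\mathbb E_{p_f}[w^2]\le b^2$, and (7) gives $\sum_ja_j^2/\lambda_j\le B$. Write $a:=(a_j)_{j\in J}$. The left side of (14) equals
$$\mathcal L:=\sum_{t=0}^{T-1}|\hat a_t-a|^2+T\sum_{j\notin J}a_j^2.$$

**Step 1: a potential.** Put $X_{t,j}:=m_{t,j}(\hat a_{t,j}-a_j)$ and $\Phi_t:=\sum_Jc_{t,j}X_{t,j}^2$. By (10), $m_{t,j}(\tilde a_{t,j}-a_j)=X_{t-1,j}+\Delta_{t,j}$, where
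$$\Delta_{t,j}:=\sum_i\big[\rho_t(\theta_{t,i})(w(\theta_{t,i})+\xi_{t,i})\varphi_j(\theta_{t,i})-a_j\big].$$
The vector $a$ lies in the set onto which we project. Also, $c_{t-1,j}-c_{t,j}=m_{t-1,j}^{-2}$. Therefore
$$\Phi_t\le\sum_Jc_{t,j}(X_{t-1,j}+\Delta_{t,j})^2=\Phi_{t-1}-|\hat a_{t-1}-a|^2+U_t+Q_t,$$
where $U_t:=2\sum_Jc_{t,j}X_{t-1,j}\Delta_{t,j}$ and $Q_t:=\sum_Jc_{t,j}\Delta_{t,j}^2$. In the rest of this proof, sums over $t$ run from $1$ to $T-1$. Since $\Phi_{T-1}=|\hat a_{T-1}-a|^2$,
$$\mathcal L\le\mathsf B+\sum_t(U_t+Q_t),\qquad\mathsf B:=\Phi_0+T\sum_{j\notin J}a_j^2.\tag{21}$$
Summing the inequality $S/m_{t',j}^2\le1/m_{t'-1,j}-1/m_{t',j}$ gives
$$Sc_{t,j}\le\frac1{m_{t-1,j}}\quad(t\ge1),\qquad c_{0,j}\le\frac1{m_{0,j}^2}+\frac T{m_{0,j}(N+m_{0,j})}.\tag{22}$$

**Step 2: bias and variance.** For $j\in J$, (8) and (9) give
$$\frac{m_{0,j}}{N+m_{0,j}}=\frac{\sigma^2}{N\lambda_j\omega},\qquad\frac N{N+m_{0,j}}=\frac{\tau_j}\omega.$$
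For $j\notin J$ we have $1\le\sigma^2/(N\lambda_j\omega)$. With (22), these yield
$$\mathsf B\le b^2+\frac{\sigma^2}{S\omega}\sum_j\frac{a_j^2}{\lambda_j}\le b^2+\frac{\sigma^2B}{S\omega}.$$

Define $\mathsf V:=\sigma^2S\sum_t\sum_Jc_{t,j}=\sigma^2\sum_J\sum_ttS/(tS+m_{0,j})^2$. The function $x\mapsto x/(x+m)^2$ is unimodal, with maximum $1/(4m)$. Its integral over $[0,N]$ is $\log(1+N/m)-N/(N+m)$. Comparing the sum with the integral gives
$$\mathsf V\le\sum_J\frac{\lambda_j\tau_j}4+\frac{\sigma^2}S\sum_J\Big[\log\Big(1+\frac{N\lambda_j\tau_j}{\sigma^2}\Big)-\frac{\tau_j}\omega\Big]\le\frac{b^2}4+2\Psi_T-\frac{\sigma^2\sum_j\tau_j}{S\omega}.$$
Either $\sum_j\tau_j=B$ or $\omega=\varepsilon$. In both cases,
$$\mathsf B+\mathsf V\le2\Psi_T+K/\varepsilon.\tag{23}$$

**Step 3: the linear terms.** Put $u_t:=S\sum_Jc_{t,j}X_{t-1,j}\varphi_j$. By (22), its $j$-th coefficient is at most $|\hat a_{t-1,j}-a_j|$ in absolute value. So $|u_t|\le\|u_t\|_k\le2b$ and $\mathbb E_{p_f}[u_t^2]\le|\hat a_{t-1}-a|^2$. Moreover,
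$$U_t=\frac2S\sum_i(\rho_tu_t)(\theta_{t,i})\big(w(\theta_{t,i})+\xi_{t,i}\big)-2\mathbb E_{p_f}[wu_t].$$
For $0<s\le1$, (2) and Jensen's inequality over the batch give
$$\mathbb E[e^{sU_t}\mid\mathfrak F_{t-1}]\le e^{-2s\mathbb E_{p_f}[wu_t]}\,\mathbb E_{q_t}\big[e^{2s\rho_twu_t+2s^2\sigma^2\rho_t^2u_t^2}\big]\le e^{Ks^2\mathbb E_{p_f}[u_t^2]}.$$
For the last step, the inner exponent $x$ satisfies $|x|\le Ks|u_t|\le K$, so $e^x\le1+x+Kx^2$. Now take $s=\varepsilon/(2K)$ with $K\ge1$. With probability at least $1-\delta/3$,
$$\sum_tU_t\le\frac\varepsilon2\mathcal L+K\varepsilon^{-1}\log(3/\delta).\tag{24}$$

**Step 4: the quadratic terms.** Let $\psi_t:=\rho_t\,(\sqrt{c_{t,j}}\varphi_j)_{j\in J}$ and $v_t:=S\sum_Jc_{t,j}\varphi_j^2$. By (22) and (4),
$$v_t\le\sigma^{-2}\sum_J\tau_je_j^2\le\frac\varepsilon{\sigma^2},\qquad S|\psi_t|^2=\rho_t^2v_t\le K\varepsilon,\qquad\sigma^2\sum_t\mathbb E_{p_f}[v_t]=\mathsf V.$$
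We have $Q_t\le(1+\varepsilon)Q_t'+2\varepsilon^{-1}Q_t''$, where
$$Q_t':=\Big|\sum_i\xi_{t,i}\psi_t(\theta_{t,i})\Big|^2,\qquad Q_t'':=\Big|\sum_i\big((w\psi_t)(\theta_{t,i})-\mathbb E_{q_t}[w\psi_t]\big)\Big|^2.$$
Conditionally on $\mathfrak F_{t-1}$, apply Lemma 7 to $Q_t'$ with the vectors $\sigma\psi_t(\theta_{t,i})$. After symmetrisation, apply it to $Q_t''$ with the vectors $2(w\psi_t)(\theta_{t,i})$. In both cases we may take $D=K\varepsilon$ and $s=1/(4K)$, so that $3sD\le\varepsilon$. By Ville's inequality, with probability at least $1-2\delta/3$,
$$\sum_tQ_t'\le(1+\varepsilon)\sigma^2\sum_t\mathbb E_{p_f}[\rho_tv_t]+K\log\frac3\delta,\qquad\sum_tQ_t''\le8\sum_t\mathbb E_{p_f}[\rho_tw^2v_t]+K\log\frac3\delta.$$
Lemma 6 gives $\sigma^2\sum_t\mathbb E_{p_f}[\rho_tv_t]\le(1+K\varepsilon)\mathsf V+K\Xi$. Property (7) gives $\sum_t\mathbb E_{p_f}[\rho_tw^2v_t]\le K\varepsilon^2\mathsf V+K$. Hence
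$$\sum_tQ_t\le(1+K\varepsilon)\mathsf V+K\Xi+K\varepsilon^{-1}\log(3/\delta).\tag{25}$$

Insert (24) and (25) into (21) and apply (23). Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, this proves (14). □

### B.5 PROOF OF THEOREM 2

For each $(T,n)$, fix a centre of $\ell$. Apply Lemma 2 with failure probability $\delta/2$. Apply Lemma 3 to each $(T,n)$ with failure probability $\delta/[2T(T+1)n(n+1)]$. All the conclusions hold together with probability at least $1-\delta$, and we work on this event.

Fix $(T,n)$ and its centre $f$. Put $\Lambda:=n^2\log(eNn/\delta)$. By Lemma 1, the right side of (13) is at most $K\Lambda$ for both experts of $(T,n,f)$. The set $E:=\{|\ell-f|>\varepsilon\}$ has $q_t(E)\le K/N$. All integrands below are bounded by $K$, so $E$ contributes at most $K$ to any sum over $t\le T$.

**The guard.** Outside $E$, the difference $f-\hat\ell_t$ is within $\varepsilon$ of $g_t$. So $H_tg_t\ge0$ and $(|g_t|-2\varepsilon)_+\le|H_t|\le|g_t|$. It follows that
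$$2H_tg_t-H_t^2\ge H_tg_t\ge\tfrac12g_t^2\mathbf 1\{|g_t|>4\varepsilon\}.$$
Then (13) gives $\Xi\le K\Lambda$.

**The spectral expert.** Here $2H_tg_t-H_t^2=g_t^2-(y_t-\ell)^2$. Outside $E$, the clipping interval contains $\ell(\theta)$, so $(y_t-\ell)^2\le\min\{4\varepsilon^2,(\mu_t-\ell)^2\}$. Apply (13), then Lemma 6 with $v=(y_t-\ell)^2\mathbf 1_{E^c}$, and then (14):
$$\sum_{t\le T}\mathbb E_{q_t}[g_t^2]\le(1+K\varepsilon)\sum_{t\le T}\mathbb E_{p_f}[(\mu_t-\ell)^2]+K\Lambda\le2(1+K\varepsilon)\Psi_T+K\Lambda.$$

**The regret.** By (1) and $\log x\le x-1$,
$$r_t=\log\mathbb E_{q_t}[e^{g_t}]-\mathbb E_{q_t}[g_t]\le\mathbb E_{q_t}[e^{g_t}-1-g_t]\le\tfrac12e^{4\varepsilon}\mathbb E_{q_t}[g_t^2]+K\chi_t.$$
Therefore $R_T\le(1+K/n)\Psi_T+Kn^2\log(eNn/\delta)$ for all $T$ and $n$. Choose $n=\max\{1,\lceil(\Psi_T/L_\delta)^{1/3}\rceil\}$. Since $\Psi_T\le Tb^2/2$, we have $\log n\le KL_\delta$, and (15) follows. □

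### B.6 PROOF OF THEOREM 3

Let $\bar R$ denote the left side of (16), which we may assume finite. Fix $f$ with $B:=b^2-\|f\|_k^2>0$. Let $P_j=N\tau_j/\sigma^2$ attain $C:=W_f(NB/\sigma^2)$, so that $\sum_j\tau_j\le B$. Let $0<\varepsilon\le\varepsilon_0(b,\sigma)$, where $\varepsilon_0<1$ is small enough that every factor $1-K\varepsilon$ below is positive.

**Step 1: a Gaussian prior on $\ell$.** The subspace
$$\mathcal H':=\{v\in\mathcal H_k:\langle v,f\rangle_k=0,\ \mathbb E_{p_f}[v]=0\}$$
has codimension at most two. By the min-max principle, the compression of $M_f$ to $\mathcal H'$ has eigenvalues $\lambda_j'\ge\lambda_{j+2}(f)$. Its orthonormal eigenfunctions $e_j'$ satisfy the analogue of (4). Put
$$\omega:=\frac{B\varepsilon^2}{(16+6b^2)L}\le\varepsilon^2,\qquad\tau_j':=(1-\varepsilon)\min\{\tau_{j+2},\omega\},$$
and keep only the finitely many $j$ with $\tau_j'>0$.

Dropping the first two terms of $C$ costs at most $\log(1+Nb^2/\sigma^2)$. Capping at $\omega$ costs at most $\frac12\sum_j(\log(\tau_j/\omega))_+\le B/(2\omega)$. By concavity, the scaling loses at most a factor $1-\varepsilon$. Thus
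$$C':=\tfrac12\sum_j\log(1+N\lambda_j'\tau_j'/\sigma^2)\ge(1-\varepsilon)C-KL/\varepsilon^2.\tag{26}$$
Draw $\ell=f+w$, where $w:=\sum_j\sqrt{\tau_j'}\,G_je_j'$ and the $G_j$ are independent standard Gaussians. From now on, $\mathbb E$ includes this draw. Note that $\mathbb E\|w\|_k^4\le3b^4$.

Call $v\in\mathcal H'$ *flat* if $\|v\|_k^2\le B$ and $\mathbb E_p[(|v|-\varepsilon)_+]\le1/N$. For flat $v$ we have $\|f+v\|_k\le b$, and Lemma 5 gives
$$|\mathrm dp_{f+v}/\mathrm dp_f-1|\le K\varepsilon+\zeta_v,\qquad\text{with }\zeta_v\ge0\text{ and }\mathbb E_{p_f}[\zeta_v]\le K/N.\tag{27}$$

The convex function
$$F(v):=\exp\Big(\frac\varepsilon{4\omega}(\|v\|_k^2-B)\Big)+N\,\mathbb E_p[(|v|-\varepsilon)_+]$$
is at least 1 when $v$ is not flat. We bound $\mathbb EF(w)$ with two facts. First, $\mathbb Ee^{xG_j^2}\le e^{x/(1-2x)}$ for $x=\varepsilon\tau_j'/(4\omega)\le\varepsilon/4$. Second, each $w(\theta)$ is a centred Gaussian with variance at most $\omega\le1$. These give
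$$\mathbb EF(w)\le e^{-\varepsilon^2B/(8\omega)}+Ne^{-\varepsilon^2/(2\omega)}\le2N^{-2}.$$
By Jensen's inequality, for each $t$ and each $s\in[0,1]$, the function $v_{t,s}:=(1-s)\mathbb E[w\mid\mathfrak F_{t-1}]+sw$ is therefore flat with probability at least $1-2N^{-2}$.

**Step 2: regret dominates posterior variance.** Let $q_t':=q_t$ if $\mathbb D_{\mathrm{KL}}(q_t\|p)\le4b$, and let $q_t':=p$ otherwise. This substitution is made only in the analysis and does not affect the data. Put
$$r_t':=\mathbb D_{\mathrm{KL}}(q_t'\|p_\ell)=\mathbb D_{\mathrm{KL}}(q_t'\|p)-\mathbb E_{q_t'}[\ell]+A(\ell).$$
Divergences to $p$ and to $p_\ell$ differ by at most $2\|\ell\|_k$. So $r_t'\le r_t$ when $w$ is flat, and $r_t'\le4b+2\|\ell\|_k$ always. By Cauchy–Schwarz, $\sum_t\mathbb Er_t'\le\bar R+K$.

Let $\bar\ell_t:=\mathbb E[\ell\mid\mathfrak F_{t-1}]$ and $u_t:=\ell-\bar\ell_t\in\mathcal H'$. Condition on $\mathfrak F_{t-1}$, use $\mathbb D_{\mathrm{KL}}(q_t'\|p_{\bar\ell_t})\ge0$, and expand $A$ to second order. The linear term has conditional mean zero, so
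$$\mathbb Er_t'\ge\mathbb E[A(\ell)-A(\bar\ell_t)]=\int_0^1(1-s)\,\mathbb E\big[\operatorname{Var}_{p_{f+v_{t,s}}}(u_t)\big]\,\mathrm ds.$$
Suppose that $v_{t,s}$ is flat, and let $c$ be the mean of $u_t$ under $p_{f+v_{t,s}}$. By (27), the variance is at least $(1-K\varepsilon)\mathbb E_{p_f}[(u_t-c)^2]-K\|u_t\|_k^2/N$. Since $\mathbb E_{p_f}[u_t]=0$, we have $\mathbb E_{p_f}[(u_t-c)^2]\ge\mathbb E_{p_f}[u_t^2]$. By Cauchy–Schwarz, the event that $v_{t,s}$ is not flat contributes at most $K/N$ to $\mathbb E\,\mathbb E_{p_f}[u_t^2]$. Hence
$$\bar R+K\ge\frac{1-K\varepsilon}2\sum_{t=1}^T\sum_j\lambda_j'\,\mathbb E\langle u_t,e_j'\rangle_k^2.\tag{28}$$

**Step 3: changing the design costs regret.** By (27), there is $\varrho=1+K\varepsilon$ such that $(1+\varepsilon)p_\ell\le(\varrho+2\zeta_w)p_f$ whenever $w$ is flat. Let $q_t^+$ be the positive part of the signed measure $q_t-\varrho p_f$. The tangent line at $x=1+\varepsilon$ shows that
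$$x\log x-x+1\ge\tfrac\varepsilon2(x-1-\varepsilon)_+,\qquad x\ge0.$$
Apply this with $x=\mathrm dq_t/\mathrm dp_\ell$. When $w$ is flat, it gives $q_t^+(\Theta)\le2r_t/\varepsilon+K/N$. In all cases $q_t^+(\Theta)\le1$. Since $\sum_je_j'^2\le1$, we conclude that
$$x_j:=\frac S{\sigma^2}\sum_{t=1}^T\mathbb E\int e_j'^2\,\mathrm dq_t^+\qquad\text{satisfies}\qquad\sum_jx_j\le\frac S{\sigma^2}\Big(\frac{2\bar R}\varepsilon+K\Big).\tag{29}$$

**Step 4: conclusion.** The design depends on $\ell$ only through past observations. So, given $\mathfrak F_{t-1}$, the coordinates of $w$ are Gaussian with precision matrix
$$\operatorname{diag}(1/\tau_j')+\sigma^{-2}\sum_{t'<t}\sum_i\big[e_j'(\theta_{t',i})\,e_{j'}'(\theta_{t',i})\big]_{j,j'}.$$
Because $q_{t'}\le\varrho p_f+q_{t'}^+$, the $j$-th diagonal entry has expectation at most $1/\tau_j'+x_j+\varrho(t-1)S\lambda_j'/\sigma^2$. Apply (19) and compare the sum over $t$ with an integral:
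$$\sum_{t=1}^T\lambda_j'\,\mathbb E\langle u_t,e_j'\rangle_k^2\ge\frac{\sigma^2}{\varrho S}\log\Big(1+\frac{N\lambda_j'\tau_j'/\sigma^2}{1+\tau_j'x_j}\Big)\ge\frac{\sigma^2}{\varrho S}\Big[\log\Big(1+\frac{N\lambda_j'\tau_j'}{\sigma^2}\Big)-\omega x_j\Big].$$
Combine this with (28), (29) and $\omega\le\varepsilon^2$ to obtain
$$(1+\varepsilon)\bar R\ge(1-K\varepsilon)\sigma^2C'/S-K.$$
Now use (26) and take the supremum over $f$. This gives $\bar R\ge(1-K\varepsilon)\Psi_T-KL/\varepsilon^2$. After enlarging $K$ so that $K\varepsilon_0\ge1$, the inequality holds for every $\varepsilon>0$. If $\Psi_T>0$, take $\varepsilon=(L/\Psi_T)^{1/3}$. If $\Psi_T=0$, (16) is trivial. □

### B.7 PROOF OF LEMMA 4

Fix $f$, write $\lambda_j=\lambda_j(f)$, and let $P_j\ge0$ with $\sum_jP_j\le Nb^2/\sigma^2$.

*Part 1.* We have $1+P_j\lambda_j\le(1+N\lambda_j/\eta)(1+\eta P_j/N)$. It therefore suffices to show that $\sum_j\log(1+N\lambda_j/\eta)\le2(1+\eta^{-1})\gamma_N$.

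Draw $\theta_1,\dots,\theta_N$ i.i.d. from $p_f$. The GP predictive variances are
$$v_i:=\eta\Big\langle\phi(\theta_i),\Big(\eta I+\sum_{i'<i}\phi(\theta_{i'})\otimes\phi(\theta_{i'})\Big)^{-1}\phi(\theta_i)\Big\rangle_k\le1.$$
The chain rule for determinants gives $2\gamma_N\ge\sum_i\log(1+v_i/\eta)\ge\sum_iv_i/(1+\eta)$. By (19), $\mathbb Ev_i\ge\eta\sum_j\lambda_j/(\eta+(i-1)\lambda_j)$. Summing over $i$ gives $\sum_i\mathbb Ev_i\ge\eta\sum_j\log(1+N\lambda_j/\eta)$, as required.

*Part 2.* Use $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz on the indices $j>m$:
$$\frac12\sum_j\log(1+P_j\lambda_j)\le\frac m2\log\Big(1+\frac{Nb^2}{\sigma^2}\Big)+\frac{b\sqrt N}{2\sigma}\Big(\sum_{j>m}\lambda_j\Big)^{1/2}.$$
The choice $m=0$ gives the first claim. The tail sum is at most $e^{2b}\sum_{j>m}\lambda_j(0)$, uniformly in $f$. Letting $N\to\infty$ and then $m\to\infty$ gives the second.

*Part 3.* Take $f=0$ and divide the power equally among the first $m$ channels. Then $\liminf C_N/\log N\ge m/2$ for every $m$. □

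### B.8 PROOF OF COROLLARY 1

The right side of (15) is concave and increasing in $L_\delta=L+\log(1/\delta)$. Integrating the tail and applying Jensen's inequality bounds $\mathbb ER_T$ by the same expression with $L+1$ in place of $L_\delta$. Together with Theorem 3, this proves the two-sided estimate. The remaining claims follow from Lemma 4 and the uniformity in $T$ of Theorem 2. □

### B.9 PROOF OF PROPOSITION 1

Let $m:=\lceil e^b\rceil$ and $\Theta:=\{1,\dots,m\}$. Take $k(i,j)=\mathbf 1\{i=j\}$ and the uniform prior. The eigenvalues of $M_f$ are the masses $p_f(j)$. Since $A(f)\ge\mathbb E_p[f]\ge-b/\sqrt m\ge-1$, we have $p_f(j)\le e^{f(j)+1}/m$. At most $b^2$ indices have $f(j)>1$. Hence
$$\Psi_T\le\tfrac12b^2\log(1+Tb^2)+e^2Tb^2/(2m)\in\mathcal O(b^3).$$

Now let $\ell=b\mathbf 1_{\{j\}}$, with $j$ uniform and Gaussian noise. Couple the run with a run on $\ell=0$, so that the two agree until $j$ is queried. In any round $t\le T$, the null run has queried at most $m/4$ indices, and it gives mass above $4/m$ to at most $m/4$ indices. So with probability at least $1/2$ we have $q_t(j)\le4/m\le1/4$, whereas $p_\ell(j)\ge1/2$. On that event Pinsker's inequality gives $r_t\ge1/8$. Summing over $t$ gives $R_T^*\ge T/16$. □

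## C MINIMAX REGRET FOR SPECIFIC KERNELS

Here $\Theta=\mathbb R^d$, the batch size $S$ is fixed and $T\to\infty$. Both kernels below have unit variance and length-scale $l$. For both, $\gamma_N=\frac N2\log(1+\eta^{-1})$, because the design points can be placed arbitrarily far apart.

**Corollary 2.** *(a) For the squared-exponential kernel and $p=\mathcal N(0,s^2I)$, put $\vartheta:=2\operatorname{arsinh}(l/2s)$. Then*
$$R_T^*\sim\frac{\sigma^2(\log N)^{d+1}}{2S\,(d+1)!\,\vartheta^d}.$$

*(b) For the Matérn kernel with smoothness $\nu>0$, put $\alpha:=d/(2\nu+d)$ and*
$$c_k:=\frac{\pi^{d/2}}{(2\pi)^d\,\Gamma(1+d/2)}\Big(\frac{2^d\pi^{d/2}\,\Gamma(\nu+d/2)(2\nu)^\nu}{\Gamma(\nu)\,l^{2\nu}}\Big)^{\alpha}.$$
*Suppose that $p$ has a locally Riemann integrable density with $\sum_Q\sup_Qp^\alpha<\infty$, where $Q$ ranges over the unit lattice cubes. This includes Gaussian priors and uniform priors on boxes. Then*
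$$R_T^*\sim\frac{\sigma^2}{2\alpha S}\Big(\frac{(1+\alpha)N}{\sigma^2}\Big)^{\frac d{2\nu+2d}}\sup_{\|f\|_k\le b}\Big[c_k\,(b^2-\|f\|_k^2)^\alpha\int p_f(\theta)^\alpha\,\mathrm d\theta\Big]^{\frac1{1+\alpha}}.$$

*Proof.* By Corollary 1 it suffices to evaluate $C_N$. Let $\mathsf n_f(v):=\#\{j:\lambda_j(f)>1/v\}$. The water-filling solution reads
$$P=\int_0^u\mathsf n_f(v)\,\mathrm dv,\qquad W_f(P)=\frac12\int_0^u\frac{\mathsf n_f(v)}v\,\mathrm dv.\tag{30}$$

*(a)* The eigenvalues of $M_0$ are $(1-e^{-\vartheta})^de^{-\vartheta(i_1+\dots+i_d)}$ for integers $i_1,\dots,i_d\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). Thus $\mathsf n_0(v)\sim(\log v)^d/(d!\,\vartheta^d)$. By (30), $\log u\sim\log P$ and $W_0(P)\sim(\log P)^{d+1}/(2(d+1)!\,\vartheta^d)$. The claim follows because $W_0(P)\le C_N\le W_0(e^{2b}P)$ for $P=Nb^2/\sigma^2$.

*(b)* We use the theorem of Widom (1963), specialised to the Matérn spectral density. If $V\ge0$ is Riemann integrable with bounded support, then the operator $\int\phi\otimes\phi\,V\,\mathrm d\theta$ has $(c_k\int V^\alpha+o(1))v^\alpha$ eigenvalues above $1/v$ as $v\to\infty$. We claim that
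$$v^{-\alpha}\mathsf n_f(v)\to D_f:=c_k\int p_f^\alpha\qquad\text{uniformly over }\|f\|_k\le b.\tag{31}$$
For an integer $m$, split $M_f$ into the integrals over $[-m,m]^d$ and over its complement. Call their counting functions $\mathsf n_f^{\rm in}$ and $\mathsf n_f^{\rm out}$.

On $[-m,m]^d$, the functions $f-A(f)$ are uniformly bounded and equicontinuous, so they have finite nets in the supremum norm. Multiplying the weight $V$ by a function with values in $[e^{-x},e^x]$ changes each eigenvalue by a factor in the same interval. Hence Widom's limit for $\mathsf n_f^{\rm in}$ is uniform in $f$.

For a unit cube $Q$, put $M_Q:=\int_Q\phi\otimes\phi\,\mathrm d\theta$. Its eigenvalues do not depend on $Q$ and are $\mathcal O(j^{-1/\alpha})$. Since $\alpha<1$, there is a constant $c$ with $\log\det(I+vM_Q)\le cv^\alpha$ for all $v>0$. The map $M\mapsto\log\det(I+vM)$ is monotone and subadditive on positive operators. Therefore
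$$\mathsf n_f^{\rm out}(v)\log2\le c\,e^{2b\alpha}v^\alpha\sum_{Q\not\subset[-m,m]^d}\sup_Qp^\alpha.$$
For $x\in(0,1)$, Weyl's inequalities give $\mathsf n_f^{\rm in}(v)\le\mathsf n_f(v)\le\mathsf n_f^{\rm in}(v/(1-x))+\mathsf n_f^{\rm out}(v/x)$. Letting $v\to\infty$, then $m\to\infty$, and then $x\to0$ proves (31).

The numbers $D_f$ are bounded above and away from zero. So (30) and (31) give, uniformly in $f$ as $P\to\infty$,
$$W_f(P)\sim\frac1{2\alpha}D_f^{1/(1+\alpha)}\big((1+\alpha)P\big)^{\alpha/(1+\alpha)}.$$
Bounded values of $P$ contribute only $W_f(P)\le P/2$. Substitute $P=N(b^2-\|f\|_k^2)/\sigma^2$, note that $\alpha/(1+\alpha)=d/(2\nu+2d)$, and take the supremum over $f$. □
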